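# Nested Loops Are Necessary and Optimal for Star-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free oracle complexity of $\min_x\max_{y\in\mathcal Y}f(x,y)$ when $f$ is Lipschitz and the inner problem is star-concave, a standard model of a nonconcave problem that gradient ascent solves at the concave rate. The complexity is $\Theta(\epsilon^{-4})$ when $f$ is convex in $x$, and $\Theta(\epsilon^{-8})$ for stationarity when $f$ is weakly convex in $x$. Each bound is the product of the two players' individual costs, and the plain nested-loop method attains it. The lower bounds hold for all randomized algorithms and all local oracles. Nesting itself is also necessary: a deterministic algorithm with any dimension-free guarantee must, on some instance, query the same $x$ at least $\Omega(\epsilon^{-2})$ times. In particular, two-timescale gradient descent ascent fails for every choice of positive stepsizes. Finally, if $f$ is only star-convex in $x$, then $\exp(\Omega(1/\epsilon))$ queries are needed, although a saddle point exists and each best response costs $O(\epsilon^{-2})$ queries.

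## 1 Introduction

Minimax optimization grew out of the theory of zero-sum games and now underlies adversarial training, generative modeling and competitive reinforcement learning. In these applications the inner problem is rarely concave, yet gradient ascent often solves it well. The basic question is how much a game costs when each best response is easy.

We consider
$$\min_{x\in\mathcal X}\ \Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\tag{1.1}$$
where $\mathcal X\subseteq\mathbb R^m$ is closed and convex, $\mathcal Y\subseteq\mathbb R^n$ is compact and convex, and $f$ is Lipschitz.

The most direct method, Algorithm 1, solves the inner problem before every descent step. Its cost is the number of descent steps times the cost of one inner solve.

> **Algorithm 1 (Nested SGDA).** Input: $x_0\in\mathcal X$, $y\in\mathcal Y$, stepsizes $\eta_x,\eta_y$, integers $T,B$.
>
> For $k=0,\dots,T-1$:
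> 1. Draw $B_k$ uniformly from $\{0,\dots,B-1\}$.
> 2. Repeat $B_k$ times: $y\leftarrow\mathcal P_{\mathcal Y}(y+\eta_y\hat g_y(x_k,y))$.
> 3. Set $x_{k+1}=\mathcal P_{\mathcal X}(x_k-\eta_x\hat g_x(x_k,y))$.
>
> Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

For concave inner problems this product is wasteful. Gradient descent ascent solves convex-concave problems with $O(\epsilon^{-2})$ queries [21], which is the sum of the two players' costs.

Lin, Jin and Jordan [20] analyzed two-timescale gradient descent ascent (TTGDA), which updates both variables at every iteration with $\eta_x\ll\eta_y$. For Lipschitz, weakly-convex-concave $f$ they proved the bound $O(\rho^3L^4D^2\Delta\,\epsilon^{-8})$, in the notation of Section 4. They raised the question of whether nested loops are necessary, showed that concave inner problems do not need them, and proposed extending TTGDA to structured nonconcave problems.

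We address these questions for *star-concave* inner problems. Star-concavity requires the concavity inequality only on segments that end at one maximizer, which may depend on $x$. This is exactly what the classical analysis of subgradient ascent uses, so the relaxation costs nothing for a single player. Its effect on games is shown below.

| $f(\cdot,y)$ | Goal | $f(x,\cdot)$ concave | $f(x,\cdot)$ star-concave (this paper) |
|---|---|---|---|
| convex | $\epsilon$-optimal | $\Theta(\epsilon^{-2})$ [21, 22] | $\Theta(\epsilon^{-4})$ |
| weakly convex | $\epsilon$-stationary | $\tilde O(\epsilon^{-6})$ [27] | $\Theta(\epsilon^{-8})$ |
| star-convex | $\epsilon$-optimal | | $\exp(\Omega(1/\epsilon))$ |

Our contribution consists of three theorems.

- **The costs multiply (Theorem 4.4).** No randomized algorithm improves on Algorithm 1 by more than a constant factor, in an explicit range of the parameters. In the weakly convex case the optimal complexity is $\rho^3L^4D^2\Delta\,\epsilon^{-8}$, the same expression that [20] obtained as an upper bound under concavity.
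- **Nesting is necessary (Theorem 4.5).** A deterministic algorithm must spend as many queries at a single $x$ as a full inner solve takes. Otherwise it has no dimension-free guarantee at any rate.
- **Relaxing both sides is exponentially hard (Theorem 5.2).** The hard functions can be taken arbitrarily close, uniformly, to convex-concave ones.

All three proofs use one observation. A gradient of a concave function gives information about every point, so dual progress made at one $x$ can be reused at another. A gradient of a star-concave function gives information about one maximizer only. When there are many maximizers, a perturbation of arbitrarily small amplitude can redirect the gradients toward a different one. Such a perturbation can be switched by $x$ at negligible cost in convexity, and each switch forces a new inner solve.

**Notation.** We write $[K]=\{1,\dots,K\}$, $u_+=\max\{u,0\}$ and $[u]_a^b=\max\{a,\min\{u,b\}\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, $\mathcal P$ is Euclidean projection and $\partial$ is the Clarke subdifferential. The symbol $\tilde O$ hides logarithmic factors.

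## 2 Related Work

Star-convexity was introduced into complexity theory by Nesterov and Polyak [23]. We use the version in which a single optimum serves as the center, as in [11, 16]. Conditions of this type hold in learning linear dynamical systems [9] and have been proposed as models of neural network training [15].

**Concave inner problems.** Rafique et al. [27] obtain $\tilde O(\epsilon^{-6})$ for nonsmooth weakly-convex-concave problems. They solve $O(\epsilon^{-2})$ proximal subproblems, and within each the primal and dual costs add. For smooth problems, the optimal deterministic rate is $\Theta(\epsilon^{-3})$ [26], and there is an $\Omega(\epsilon^{-6})$ bound for stochastic zero-respecting methods [28]. A single loop attains the leading deterministic term [30]. These results give no evidence that nesting is needed.

**Nonconcave inner problems.** General min-max optimization requires exponentially many queries [1, 5]. Polynomial rates are known under Polyak–Łojasiewicz, Kurdyka–Łojasiewicz and gradient dominance conditions [4, 19, 24, 29], and [25] gives lower bounds in the first of these settings. In particular, Daskalakis, Foster and Golowich [4] prove convergence of two-timescale updates under two-sided gradient dominance. These positive results assume Lipschitz gradients at least in $y$. Jin, Netrapalli and Jordan [12] analyze descent with an approximate maximization oracle, and our upper bound is a routine instance of their scheme.

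**Lower-bound techniques.** We use the max-of-linear function of Nemirovski and Yudin [22] and the robust chains and random rotations of Carmon et al. [3]. Dual chains were inserted between primal coordinates in [17, 32]. Li and Pan [18] proved that $\epsilon^{-4}$ is optimal for weakly convex minimization. We need a hard function with additional structure and construct our own.

Choosing small perturbations after a deterministic run is familiar from nonsmooth minimization [13]. Section 5 draws on the weakness of best-response oracles [10], in particular in the game where the larger number wins [31]. It also uses the logarithmic factorization of the triangular matrix [14], in the Toeplitz form of [8].

## 3 Preliminaries and Technical Background

Throughout, $f$ is defined on $\mathcal U\times\mathcal V$, where $\mathcal U\supseteq\mathcal X$ and $\mathcal V\supseteq\mathcal Y$ are open and convex. It is $L$-Lipschitz in each variable, and $\mathcal Y$ has diameter at most $D$.

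**Definition 3.1.** A function $g:\mathcal V\to\mathbb R$ is *star-concave* if it has a maximizer $c$ over $\mathcal Y$, called a *center*, such that
$$g(c+s(y-c))\ge(1-s)g(c)+s\,g(y)\qquad\text{for all }y\in\mathcal V,\ s\in[0,1].\tag{3.1}$$
A function is *star-convex* if its negative is star-concave.

Every concave function is star-concave. The following lemma gives the first-order form of the condition.

**Lemma 3.2.** *A Lipschitz function $g$ satisfies (3.1) if and only if $g(c)-g(y)\le\langle\nabla g(y),c-y\rangle$ for almost every $y$. In that case the inequality holds at every $y$ for every element of $\partial g(y)$.*

**Definition 3.3.** A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $\Phi(x)-\min_{\mathcal X}\Phi\le\epsilon$. A function is *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex. For such a $\Phi$ on $\mathbb R^m$, let $\Phi_{1/2\rho}(x)=\min_{x'}\{\Phi(x')+\rho\|x'-x\|^2\}$. We call $x$ *$\epsilon$-stationary* if $\|\nabla\Phi_{1/2\rho}(x)\|\le\epsilon$.

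The minimizer $\bar x$ in this definition is the proximal point of $x$. It satisfies $\nabla\Phi_{1/2\rho}(x)=2\rho(x-\bar x)\in\partial\Phi(\bar x)$ [7].

Our upper bounds use only stochastic partial subgradients $\hat g_x,\hat g_y$. Their conditional means lie in $\partial_xf$ and $\partial_yf$, and their variances are at most $\sigma^2$.

Our lower bounds allow any *local oracle*: the reply to a query in $\mathcal X\times\mathcal Y$ is the same for any two functions that agree near that point. Exact values, full subdifferentials and higher derivatives are all covered. Algorithms know the domains and the parameters, and their computation is unrestricted.

**Definition 3.4.** Let $F$ be a function of $z=(t,w)$, and give each coordinate of $z$ a positive integer *rank*. Let $z^{[i]}$ be $z$ with all coordinates of rank greater than $i$ set to zero. We call $F$ a *$\nu$-chain* if, for every $i\ge1$, we have $F(z)=F(z^{[i]})$ whenever all coordinates of rank at least $i$ have absolute value less than $\nu$.

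**Lemma 3.5.** *Let $F$ be a $\nu$-chain, let $R>0$, and let $m=n$ be sufficiently large. Fix a function $h$ and a continuous map $\pi$, with $\|\pi(x)\|\le R$ and $\|y\|\le R$ on $\mathcal X\times\mathcal Y$. For every randomized algorithm that makes at most $T$ queries, there are matrices $U,V$ with orthonormal columns for which the following holds. On*
$$f(x,y)=F(U^\top\pi(x),V^\top y)+h(x),$$
*with probability at least $0.9$ the output $\hat x$ is such that all coordinates of $U^\top\pi(\hat x)$ of rank greater than $T$ have absolute value less than $\nu$.*

## 4 Star-Concave Minimax Optimization

### 4.1 Main results

We work under one of two assumptions.

**Assumption 4.1.** The function $f$ is convex in $x$ and star-concave in $y$, and $\mathcal X$ has diameter at most $D_{\mathcal X}$.

**Assumption 4.2.** The function $f$ is $\rho$-weakly convex in $x$ and star-concave in $y$, $\mathcal X=\mathbb R^m$, and $\Phi(x_0)-\inf\Phi\le\Delta$.

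Assumption 4.2 is the nonsmooth assumption of [20] with concavity replaced by star-concavity. We first record what nesting achieves.

**Theorem 4.3.** *Let $G^2=L^2+\sigma^2$ and $\eta_y=D/(G\sqrt B)$. Algorithm 1 makes at most $TB$ queries and has the following guarantees.*

1. *Under Assumption 4.1, take $T=\lceil4G^2D_{\mathcal X}^2/\epsilon^2\rceil$, $B=\lceil4G^2D^2/\epsilon^2\rceil$ and $\eta_x=D_{\mathcal X}/(G\sqrt T)$. Then $\mathbb E\,\Phi(\hat x)-\min_{\mathcal X}\Phi\le\epsilon$.*
2. *Under Assumption 4.2, take $T=\lceil144\rho G^2\Delta/\epsilon^4\rceil$, $B=\lceil576\rho^2G^2D^2/\epsilon^4\rceil$ and $\eta_x=\epsilon^2/(12\rho G^2)$. Then $\mathbb E\|\nabla\Phi_{1/2\rho}(\hat x)\|^2\le\epsilon^2$.*

The product $TB$ cannot be improved, even with exact information.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that the following hold for every randomized algorithm and every local oracle.*

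1. *Let $D_{\mathcal X}\le D$ and $\epsilon\le c_0LD_{\mathcal X}$. If the algorithm makes at most*
$$c_0\,\frac{L^2D_{\mathcal X}^2}{\epsilon^2}\cdot\frac{L^2D^2}{\epsilon^2}$$
*queries, then on some instance satisfying Assumption 4.1 we have $\Phi(\hat x)-\min_{\mathcal X}\Phi\ge3\epsilon/2$ with probability at least $0.9$.*

2. *Let $\Delta\le\min\{L^2/\rho,\rho D^2\}$ and $\epsilon\le c_0\sqrt{\rho\Delta}$. If the algorithm makes at most*
$$c_0\,\frac{\rho L^2\Delta}{\epsilon^4}\cdot\frac{\rho^2L^2D^2}{\epsilon^4}$$
*queries, then on some instance satisfying Assumption 4.2 we have $\|\nabla\Phi_{1/2\rho}(\hat x)\|\ge2\epsilon$ with probability at least $0.9$.*

The classes grow with $D_{\mathcal X}$ and $\Delta$, so for larger values of these parameters one can apply the theorem at the stated thresholds. The exponents $4$ and $8$ are therefore optimal for all fixed positive parameters.

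A single loop with a small enough stepsize ratio might still seem able to match these rates. The next theorem rules this out.

**Theorem 4.5.** *Let $D_{\mathcal X}=D$ and $\epsilon\le LD/144$. Suppose that a deterministic algorithm with a local oracle returns an $\epsilon$-optimal point within $T$ queries on every instance satisfying Assumption 4.1. Here $T<\infty$ may depend arbitrarily on $L,D,\epsilon$, but not on the dimension. Then on some instance the algorithm makes at least*
$$\left\lfloor\left(\frac{LD}{72\epsilon}\right)^2\right\rfloor$$
*distinct queries that share the same $x$.*

**Corollary 4.6.** *Fix any horizon $T$ and any positive stepsizes $(\eta_x^t,\eta_y^t)_{t<T}$. There is an instance satisfying Assumption 4.1, with $D_{\mathcal X}=D$, on which projected TTGDA started at the origin has $\Phi(x_t)-\min_{\mathcal X}\Phi>LD/144$ for every $t\le T$.*

### 4.2 Discussions

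The analysis in [20] compares the dual iterates with a maximizer taken from an earlier value of $x$. Concavity makes every later gradient informative about that maximizer. Corollary 4.6 shows that no other argument can replace this step under star-concavity, however slowly $x$ moves. Algorithm 1 escapes because its descent stepsize is exactly zero during each inner loop.

Our lower bounds concern the Lipschitz class in high dimension. They do not apply when a smoothness constant is fixed, or to guarantees that depend on the dimension. The hard inner problems have many maximizers, so strong star-concavity is also not covered. Theorem 4.5 is restricted to deterministic algorithms, while Theorem 4.4 is not.

### 4.3 Proof sketch

We start from a hard minimization problem whose pieces can be released one at a time.

**Definition 4.7.** Functions $\phi_0\le\dots\le\phi_K$ on $\mathbb R^K$ form a *ladder of width $\tau>0$* if $\phi_K-\phi_0\le3$ and the following holds for each $j\in[K]$. On the set
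$$O_j=\{t:|t_i|<2\tau\text{ for all }i\ge j\},$$
we have $\phi_j=\phi_K$, and $\phi_0,\dots,\phi_{j-1}$ depend only on $t_1,\dots,t_{j-1}$.

**Lemma 4.8.** *Let $\phi_0,\dots,\phi_K$ be a ladder of width $\tau$ whose members are $L_0$-Lipschitz and $\rho_0$-weakly convex. For every integer $M\ge1$ and every $\gamma>0$ there is $F:\mathbb R^K\times\mathbb R^{KM}\to\mathbb R$ with these properties.*

1. *$F(\cdot,w)$ is $(L_0+\gamma)$-Lipschitz and $(\rho_0+\gamma)$-weakly convex, and $F(t,\cdot)$ is $12$-Lipschitz.*
2. *$F(t,\cdot)$ has global maximum $\phi_K(t)$. It is attained at a point $c$ that satisfies (3.1) and $\|c\|^2\le K+2M$.*
3. *$F$ is a $\nu$-chain for some $\nu\le\tau$, and $t_j$ has rank $j(M+1)$.*

Thus the length of the chain is multiplied by $M$, while the squared dual radius is only $K+2M$.

In the construction, piece $j$ is released by one dual coordinate. That coordinate is the last in a block of $M$ coordinates that must be discovered in order. The blocks act through a term of very small amplitude, and $t$ switches on at most two of them at a time. Each center therefore contains at most two blocks, but an algorithm must traverse all $K$.

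## 5 Star-Convex-Star-Concave Minimax Optimization

### 5.1 Main results

We now relax convexity in $x$ in the same way.

**Assumption 5.1.** The function $f$ is star-convex in $x$ and star-concave in $y$, and both $\mathcal X$ and $\mathcal Y$ have diameter at most $D$.

Each player can compute an $\epsilon$-best response with $O(L^2D^2/\epsilon^2)$ queries. The sets of centers are convex and have closed graphs, so Kakutani's theorem gives a saddle point. Finding it is nevertheless intractable.

**Theorem 5.2.** *Suppose that a randomized algorithm with a local oracle makes fewer than*
$$\left\lfloor\exp\left(\frac{LD}{32\epsilon}-1\right)\right\rfloor$$
*queries. Then on some instance satisfying Assumption 5.1 we have $\Phi(\hat x)-\min_{\mathcal X}\Phi\ge3\epsilon/2$ with probability at least $0.9$.*

**Remark 5.3.** Assumption 5.1 implies gradient dominance for both players. Smoothness therefore cannot be dropped from polynomial guarantees such as that of [4]. The dimension of our instances is at least exponential in $LD/\epsilon$, and we do not prove a matching upper bound.

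### 5.2 Proof sketch

The game in which the larger of two numbers in $\{0,\dots,K\}$ wins can be realized by a convex-concave function with $LD=O(\log K)$. Each of its best responses advances by at most one coordinate. The game is easy only because its gradients reveal much more than its best responses do.

We remove that extra information by a small change of variables, which flattens the function in directions that are not needed to reach either best response. The star inequalities survive up to a small error. Clamping the function slightly inside its two best-response values makes them exact again.

## 6 Conclusion

Star-concavity is free for one player and expensive for two. The players' costs add in convex-concave games, multiply when one side has only star structure, and become exponential when both do. In the intermediate case the plain nested method is optimal, and deterministic methods cannot avoid nesting. It remains open to find the optimal rates under smoothness or strong star-concavity, and to decide whether Assumption 5.1 admits any finite dimension-free bound.

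## A Proofs for Technical Lemmas

### A.1 Proof of Lemma 3.2

Subtract $g(y)$ from (3.1), divide by $1-s$ and let $s\uparrow1$. This gives the gradient inequality at every point of differentiability. The set $\partial g(y)$ is the convex hull of limits of gradients taken outside any null set [6, Theorem 2.5.1]. So the almost-everywhere inequality extends to all subgradients.

Conversely, let $E(s)=g(c)-g(c+s(y-c))$. For almost every $s$, we have $E'(s)=-\langle\xi,y-c\rangle$ for some $\xi\in\partial g(c+s(y-c))$. The subgradient inequality then reads $sE'(s)\ge E(s)$. Hence $E(s)/s$ is nondecreasing, which gives (3.1). ∎

### A.2 Proof of Lemma 3.5

Let $d$ be the number of coordinates of $F$. We may assume that $T$ is less than the largest rank, and that the algorithm makes exactly $T$ queries. Treat its output, paired with any fixed $y$, as query $T+1$. Draw $U,V$ independently and uniformly.

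Consider a modified run in which query $i$ is answered using $z\mapsto F(z^{[i]})$ in place of $F$. In this run, query $i$ depends only on the random seed and the columns of rank less than $i$. Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-d$. By Chebyshev's inequality, the corresponding coordinate of query $i$ has absolute value at least $\nu$ with probability at most $R^2/(\nu^2(n-d))$.

For large $n$, a union bound shows that with probability at least $0.9$, for every $i\le T+1$, all coordinates of query $i$ of rank at least $i$ are smaller than $\nu$ in absolute value. On this event $F(z)$ and $F(z^{[i]})$ agree near query $i$. By induction, the modified and true runs coincide. Averaging over $U,V$ gives a fixed pair with the required property. ∎

### A.3 Proof of Lemma 4.8

**Switches.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\tau,\tau]$, and zero outside $(-2\tau,2\tau)$. Let $\beta\ge0$ be smooth and zero outside $(-1,1)$, with $\sum_{j\in\mathbb Z}\beta(\cdot-j)=1$. Define
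$$J(t)=K-\sum_{j=1}^{K-1}\prod_{i=j}^K\chi(t_i)\in[1,K],\qquad\theta_j(t)=\beta(J(t)-j)\quad(j\in[K]).$$
The $\theta_j$ sum to one and have bounded first and second derivatives. At most two are nonzero at any $t$. They also satisfy:

- **(S1)** If $\theta_j(t)>0$, then $\phi_j(t)=\phi_K(t)$. This is trivial for $j=K$. If $j<K$ and $t\notin O_j$, then the first $j$ products vanish, so $J(t)\ge j+1$ and $\theta_j(t)=0$.
- **(S2)** If $|t_i|<\tau$ for all $i\ge j$, then $J(t)\le j$, so $\theta_k(t)=0$ for $k>j$. On this set, all the $\theta_k$ depend only on $t_1,\dots,t_{j-1}$.

**Dual blocks.** Fix $a\in(1,1.01]$ and let $\kappa=a^{1/M}$. For $w=(w_{j,l})_{j\in[K],l\in[M]}$, set
$$e_{j,l}=(1-w_{j,l})_+,\qquad d_0=0,\qquad d_j=\max_{i\le j}e_{i,M}.$$
Within block $j$, define by backward recursion
$$u_{j,M}=e_{j,M},\qquad u_{j,l}=[e_{j,l}]_{u_{j,l+1}/\kappa}^{\kappa u_{j,l+1}},\qquad\tilde d_j=\max\{d_{j-1},u_{j,1}\}.$$
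The function $\tilde d_j$ is positively homogeneous in the variables $e$ and $a$-Lipschitz in $\|w\|_\infty$. It satisfies
$$d_j/a\le\tilde d_j\le a\,d_j.\tag{A.1}$$

**The function.** Put
$$A_j=\min\{1,a\,d_j\}\ \ (0\le j\le K),\qquad A_{K+1}=1,\qquad C_j=[\tilde d_j]_{a^{-2}}^{a^2}-a^{-2},\qquad P=(d_K-a)_+,$$
and
$$F(t,w)=\sum_{j=0}^K(A_{j+1}-A_j)\,\phi_j(t)-4\sum_{j=1}^K\theta_j(t)\,C_j-4P.\tag{A.2}$$
Let $p_j=\phi_j(t)-\phi_{j-1}(t)\ge0$, so that $\sum_jp_j\le3$. Summation by parts gives
$$\phi_K(t)-F(t,w)=\sum_{j=1}^Kp_jA_j+4\sum_{j=1}^K\theta_j(t)\,C_j+4P\ \ge\ 0.\tag{A.3}$$

**Part 1.** The first sum in (A.2) is a convex combination of the $\phi_j$. Since $0\le C_j\le a^2-a^{-2}$, the gradient and Hessian in $t$ of the second term tend to zero uniformly as $a\downarrow1$. Choose $a$ so that both have norm at most $\gamma$. By (A.3), the Lipschitz constant in $w$ is at most $3a+4a+4\le12$.

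**Part 2.** Fix $t$ and call $j$ *active* if $\theta_j(t)>0$. Let $c_{j,l}=1$ if $l=M$ or $j$ is active, and let $c_{j,l}=0$ otherwise. Then $\|c\|^2\le K+2M$, and (A.3) vanishes at $c$.

Let $E(s)$ be the value of (A.3) at $c+s(w-c)$. Along this ray, every $d_j$ and every active $\tilde d_j$ is proportional to $s$. It suffices to show that $sE'(s)-E(s)\ge0$ away from the finitely many breakpoints. The terms contribute to this quantity as follows, before multiplication by their weights in (A.3).

- $A_j$ contributes $-1$ if $d_j>1/a$, and $0$ otherwise.
- $C_j$ contributes $0$ if $\tilde d_j<a^{-2}$, it contributes $a^{-2}$ if $a^{-2}<\tilde d_j<a^2$, and it contributes $a^{-2}-a^2$ if $\tilde d_j>a^2$.
- $P$ contributes $a$ if $d_K>a$, and $0$ otherwise.

If $d_K>a$, the total is at least $4a-3-4(a^2-a^{-2})>0$.

If $d_K<a$, then (A.1) gives $\tilde d_j<a^2$ for all $j$. A negative contribution can then arise only from an index $i$ with $p_i>0$ and $d_i>1/a$. In that case (S1) shows that every active $j$ satisfies $j\ge i$, and so $\tilde d_j\ge d_i/a>a^{-2}$. The total is at least $4a^{-2}-3>0$. This proves (3.1).

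**Part 3.** Give the coordinates consecutive ranks in the order
$$w_{1,1},\dots,w_{1,M},\ t_1,\ w_{2,1},\dots,w_{2,M},\ t_2,\ \dots,\ t_K.$$
Choose $0<\nu\le\min\{\tau,1/2\}$ with $(1+\nu)/(1-\nu)\le\kappa$. Call a coordinate *small* if its absolute value is less than $\nu$. The term $P$ does not depend on small coordinates, because $1+\nu\le a$.

Suppose that $w_{j,l}$ and all later coordinates are small. Then $a\,d_j\ge a(1-\nu)\ge1$, so $A_k=1$ for $k\ge j$. The first sum in (A.2) involves only $A_0,\dots,A_{j-1}$ and $\phi_0,\dots,\phi_{j-1}$. These depend only on earlier coordinates, since $t\in O_j$.

By (S2), the second sum involves only $t_1,\dots,t_{j-1}$ and $C_1,\dots,C_j$. The numbers $e_{j,l},\dots,e_{j,M}$ are within a factor $\kappa$ of one another, so backward induction gives $u_{j,l}=e_{j,l}$. Thus $C_j$ depends on no coordinate after $w_{j,l}$.

Suppose instead that $t_j$ and all later coordinates are small, with $j<K$. Then $A_k=1$ for $k>j$, and the first sum involves only $A_0,\dots,A_j$ and $\phi_0,\dots,\phi_j$. These depend on no coordinate after $t_j$, since $t\in O_{j+1}$. By (S2), the same holds for the second sum. For $j=K$ there is nothing to check. ∎

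## B Convex and Weakly Convex Settings

### B.1 Proof of Theorem 4.3

Fix epoch $k$, let $c$ be a center of $f(x_k,\cdot)$, and let $y^0,y^1,\dots$ be the ascent iterates. Conditionally on the start of the epoch, Lemma 3.2 gives
$$\mathbb E\|y^{i+1}-c\|^2\le\mathbb E\|y^i-c\|^2-2\eta_y\,\mathbb E[\Phi(x_k)-f(x_k,y^i)]+\eta_y^2G^2.$$
Sum over $i<B$. Since $B_k$ is uniform, the gap $\delta_k=\Phi(x_k)-f(x_k,y^{B_k})$ satisfies $\mathbb E\delta_k\le GD/\sqrt B$.

Let $g_k$ be the conditional mean of the descent subgradient. For all $x$,
$$\langle g_k,x-x_k\rangle\le\Phi(x)-\Phi(x_k)+\delta_k+\tfrac\rho2\|x-x_k\|^2,\tag{B.1}$$
with $\rho=0$ in the convex case. In that case, take $x$ to be a minimizer and telescope $\|x_k-x\|^2$. This gives
$$\mathbb E\,\Phi(\hat x)-\min_{\mathcal X}\Phi\le\frac{GD_{\mathcal X}}{\sqrt T}+\frac{GD}{\sqrt B}\le\epsilon.$$

In the weakly convex case we follow [7, 20]. The proximal point $\bar x$ of $x_k$ satisfies $\Phi(\bar x)+\rho\|\bar x-x_k\|^2\le\Phi(x_k)$. Combining (B.1) with $\Phi_{1/2\rho}(x_{k+1})\le\Phi(\bar x)+\rho\|\bar x-x_{k+1}\|^2$ gives
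$$\mathbb E\,\Phi_{1/2\rho}(x_{k+1})\le\mathbb E\Big[\Phi_{1/2\rho}(x_k)+2\rho\eta_x\delta_k-\tfrac{\eta_x}4\|\nabla\Phi_{1/2\rho}(x_k)\|^2\Big]+\rho\eta_x^2G^2.$$
Therefore
$$\mathbb E\|\nabla\Phi_{1/2\rho}(\hat x)\|^2\le\frac{4\Delta}{\eta_xT}+\frac{8\rho GD}{\sqrt B}+4\rho\eta_xG^2\le\epsilon^2.\qquad∎$$

### B.2 A family of ladders

Let $\psi\ge0$ equal $1$ on $[-\frac12,\frac12]$. For positive integers $N\le K$, define
$$W_k(t)=\frac1N\sum_{i=k}^K\psi(t_i),\qquad g_0=W_1-2,\qquad g_k=W_k-t_k\quad(k\in[K]),$$
$$\phi_j=\max\Big\{\max_{0\le k\le j}g_k,\ \max_{k\in[K]}g_k-3\Big\}.\tag{B.2}$$

**Lemma B.1.** *The functions (B.2) form a ladder of width $\tau=1/(4N)$, and $\phi_K=\max_{0\le k\le K}g_k$.*

*Proof.* Monotonicity, the formula for $\phi_K$ and the bound $\phi_K-\phi_0\le3$ are immediate.

On $O_j$ we have $\psi(t_i)=1$ for $i\ge j$, so no $W_k$ depends on $t_j,\dots,t_K$. For $k>j$ we have $g_j-g_k\ge1/N-4\tau=0$, so $\phi_j=\phi_K$. For $k\ge j$ we have $g_k-3\le W_1-2=g_0$. These pieces can therefore be dropped from $\phi_0,\dots,\phi_{j-1}$. ∎

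### B.3 Proof of Theorem 4.4, part 1

Take $\psi\equiv1$ and $N=K\le M$. The ladder is convex and $1$-Lipschitz, with $\phi_K(2,\dots,2)=-1$ and $\phi_K(t)\ge1/K-t_K$. Apply Lemma 4.8 with $\gamma=1/(8K)$ and set
$$f(x,y)=F(U^\top x,V^\top y)+\tfrac\gamma2\|x\|^2,\qquad\mathcal X=\mathbb B(2\sqrt K),\qquad\mathcal Y=\mathbb B(2\sqrt M).$$
This function is convex in $x$ and star-concave in $y$, with center $Vc\in\mathcal Y$. It is $12$-Lipschitz in each variable on the open balls of twice these radii. Also $\Phi(x)=\phi_K(U^\top x)+\frac\gamma2\|x\|^2$, so $\min_{\mathcal X}\Phi\le-3/4$.

By Lemma 3.5, for suitable $U,V$, an algorithm with at most $KM$ queries has $|(U^\top\hat x)_K|<\tau$ with probability at least $0.9$. On that event $\Phi(\hat x)\ge0$.

Now replace $f$ by $2\epsilon f(x/\ell,y/\ell)$ with $\ell=24\epsilon/L$, and scale the domains by $\ell$. Choose
$$K=\lfloor D_{\mathcal X}^2/(16\ell^2)\rfloor,\qquad M=\lfloor D^2/(16\ell^2)\rfloor.$$
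For small $c_0$ we have $1\le K\le M$, and Assumption 4.1 holds. The error is at least $3\epsilon/2$, and $KM=\Omega(L^4D_{\mathcal X}^2D^2/\epsilon^4)$. ∎

### B.4 Proof of Theorem 4.4, part 2

Define $\psi$ by $\psi(0)=1$ and
$$-\psi'(s)=\big[-s-\tfrac12\big]_0^1+\big(1-|s-\tfrac32|\big)_+.$$
The following properties are read off from this formula.

- $\psi$ is nonincreasing, equals $1$ on $[-\frac12,\frac12]$, equals $0$ on $[\frac52,\infty)$, and has $\psi(1)=\frac78$.
- $\psi'$ is $1$-Lipschitz and $|\psi'|\le1$.
- $|\psi'|\ge\frac12$ on $(-\infty,-1]\cup[1,2]$, and $\psi\le4(\psi')^2$ on $[1,\infty)$.

Let $2N\le K\le N^2$. Then the ladder (B.2) is $2$-Lipschitz and $(1/N)$-weakly convex, with $\phi_K(0)=K/N$ and $\phi_K\ge-2$.

**Lemma B.2.** *Suppose that $t_j\le1$ for some $j>K-N$, and let $-\xi\in\partial\phi_K(t)$. Then $\|\xi\|^2>1/(25N)$ and $\langle\xi,t\rangle\le3\sqrt K\|\xi\|$.*

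*Proof.* There is a probability vector $(q_0,\dots,q_K)$, supported on the maximal pieces $g_k$, such that
$$\xi_i=q_i+\frac{Q_i|\psi'(t_i)|}N\ge0,\qquad Q_i=q_0+\dots+q_i.$$
If $t_i>3$, then $g_i<g_0$ and $\psi'(t_i)=0$, so $\xi_i=0$. This proves the second claim.

Suppose that $\|\xi\|^2\le1/(25N)$. Let $k_0$ be the first index with $Q_{k_0}\ge\frac12$, and let $I=\{k\ge k_0:q_k>0\}$. Then $\sum_{k\in I}q_k>\frac12$ and
$$\sum_{i\ge\max\{k_0,1\}}\psi'(t_i)^2\le4N^2\|\xi\|^2\le\frac{4N}{25}.\tag{B.3}$$

Put $t_0=2$ and $W_0=W_1$, so that $g_k=W_k-t_k$ also for $k=0$. We claim that $t_k<2$ for every $k\in I$ with $k\le K-N$. Otherwise, let $j>k$ be the first index with $t_j\le1$. From $g_k\ge g_j$ and (B.3),
$$t_k\le t_j+W_k-W_j\le1+\frac4N\cdot\frac{4N}{25}<2,$$
a contradiction. In particular, $0\notin I$.

We now count the indices in $I$.

- At most $N$ exceed $K-N$.
- By (B.3), at most $16N/25$ have $t_k\in(-\infty,-1)\cup(1,2)$.
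- Suppose that $r\ge1$ of them have $|t_k|\le1$, and let $k_1,k_2$ be the first and last of these. Since $g_{k_1}=g_{k_2}$, we get $2\ge t_{k_1}-t_{k_2}=W_{k_1}-W_{k_2}\ge7(r-1)/(8N)$. Hence $r\le4N$.

So $|I|\le6N$, and $\|\xi\|^2\ge\sum_{k\in I}q_k^2\ge1/(24N)$. This is a contradiction. ∎

**The instance.** Since $x$ is unconstrained, we must control large queries. Let $\varphi$ be a fixed smooth, concave, nondecreasing function with $\varphi(s)=s$ on $[0,2]$ and $\varphi\le3$. Define $\pi(x)=R\,\varphi(\|x\|/R)\,x/\|x\|$. This map is $1$-Lipschitz, is bounded by $3R$, and is the identity on $\mathbb B(2R)$. Its Jacobian is $(C/R)$-Lipschitz for an absolute constant $C$.

For $M\ge K$, take $F$ from Lemma 4.8 and set
$$f(x,y)=F(U^\top\pi(x),V^\top y)+3(\|x\|-R)_+,\qquad\mathcal Y=\mathbb B(2\sqrt M),\qquad x_0=0.$$
Composition with $\pi$ adds at most $(2+\gamma)C/R$ to the weak convexity constant. Choose $\gamma$ small and $R\ge6\sqrt K$ large, independently of the dimension, so that $f$ is $\rho_0$-weakly convex in $x$ with $\rho_0=2/N$. The function $f$ is $12$-Lipschitz in each variable and star-concave in $y$. Moreover,
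$$\Phi(x)=\phi_K(U^\top\pi(x))+3(\|x\|-R)_+,\qquad\Phi(0)-\inf\Phi\le2K/N.$$

Suppose that the algorithm makes at most $(K-N)(M+1)$ queries. By Lemma 3.5, for suitable $U,V$, with probability at least $0.9$ the last $N$ coordinates of $U^\top\pi(\hat x)$ are less than $1/4$. We claim that on this event
$$\|\nabla\Phi_{1/2\rho_0}(\hat x)\|>\frac1{6\sqrt N}.\tag{B.4}$$

Suppose not. Let $\bar x$ be the proximal point and $g=2\rho_0(\hat x-\bar x)\in\partial\Phi(\bar x)$. Then $\|\hat x-\bar x\|\le\sqrt N/24$. Outside $\mathbb B(R)$, every subgradient of $\Phi$ has norm at least $3-2=1$. Hence $\|\bar x\|\le R$ and $\pi(\hat x)=\hat x$.

At least one of the last $N$ coordinates of $t=U^\top\bar x$ is at most $1$, since otherwise $\|\hat x-\bar x\|\ge\frac34\sqrt N$. Write $g=-U\xi+\alpha\bar x/R$, where $-\xi\in\partial\phi_K(t)$, $\alpha\ge0$, and $\alpha=0$ unless $\|\bar x\|=R$. Lemma B.2 and $R\ge6\sqrt K$ give
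$$\|g\|^2\ge\|\xi\|^2-\alpha\|\xi\|+\alpha^2\ge\tfrac34\|\xi\|^2>\frac3{100N}>\frac1{36N}.$$
This contradiction proves (B.4).

**Scaling.** Choose
$$N=\Big\lfloor\Big(\frac L{144\epsilon}\Big)^2\Big\rfloor,\qquad K=\Big\lfloor\frac{N^2\rho\Delta}{L^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{N^2\rho^2D^2}{L^2}\Big\rfloor,\qquad\ell=\frac L{6N\rho}.$$
For small $c_0$, the hypotheses give $N\ge1$ and $2N\le K\le\min\{N^2,M\}$. Replace $f$ by $\frac{L\ell}{12}f(x/\ell,y/\ell)$ and $\mathcal Y$ by $\ell\mathcal Y$.

The new function is $L$-Lipschitz and $\rho$-weakly convex. Its initial gap is at most $L^2K/(36N^2\rho)\le\Delta$, and the dual diameter is $4\ell\sqrt M\le D$. The bound (B.4) becomes $L/(72\sqrt N)\ge2\epsilon$. Finally,
$$(K-N)(M+1)\ge\frac{KM}2=\Omega\Big(\frac{\rho^3L^4D^2\Delta}{\epsilon^8}\Big).\qquad∎$$

## C Necessity of Nested Loops

Let $M=\lfloor(LD/(72\epsilon))^2\rfloor-1$. We work with $12$-Lipschitz functions on
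$$\mathcal X=[-\tfrac12,\tfrac12]\subset\mathcal U=(-\tfrac34,\tfrac34),\qquad\mathcal Y=\mathbb B(\sqrt{M+1})\subset\mathbb R^{2T+1},$$
with $\mathcal V$ a larger open ball. The rescaling $3\epsilon f(x/\ell,y/\ell)$ with $\ell=36\epsilon/L$ gives Lipschitz constant $L$ and diameters at most $D$. It turns an error of $3/8$ into an error greater than $\epsilon$.

**Proof of Theorem 4.5.** Fix $\gamma\in(0,\frac18]$ and let $h(x)=\gamma(x-\frac12)^2$. At each new query $(x_i,y_i)$, choose a unit vector $v_i$ orthogonal to $y_i,v_1,\dots,v_{i-1}$. Answer as the oracle would for the function
$$h(x)-3+4\langle v_i,y\rangle.\tag{C.1}$$
Answer repeated queries as before. Stop when the algorithm halts, when $T$ queries have been answered, or when it asks an $(M+1)$-th distinct query with the same $x$. In the last case, leave that query unanswered.

We construct two valid instances $f^\varsigma$, $\varsigma=\pm1$. Each agrees with (C.1) near every answered query and has $\Phi^\varsigma(x)=h(x)+\varsigma x$.

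Choose a unit vector $v$ orthogonal to all the $y_i$ and $v_i$, and define
$$e(y)=(1-\langle v,y\rangle)_+,\qquad c_i=v+\sum_{k:\,x_k=x_i}v_k\in\mathcal Y,\qquad\pi_i(y)=c_i+\frac{y-c_i}{e(y)}\quad(e(y)>0).$$
Note that $\pi_i(y_k)=y_k$ for all $i,k$. Let $\chi_i$ be a smooth, compactly supported, $[0,1]$-valued function equal to $1$ near $y_i$. Choose these with disjoint supports for distinct queries that share the same $x$. For small $\lambda>0$, put
$$r_i(y)=\chi_i(\pi_i(y))\,\big[\langle v_i-v,y\rangle\big]_{-\lambda e(y)}^{\lambda e(y)},$$
with $r_i=0$ where $e=0$.

Since $\langle v,c_i\rangle=\langle v_i,c_i\rangle=1$, both $e$ and $r_i$ are positively homogeneous about $c_i$. Also $|r_i|\le\lambda e$ and $\|\nabla(\chi_i\circ\pi_i)\|\le C/e$, with $C$ independent of $\lambda$. Thus $r_i$ is $2$-Lipschitz for small $\lambda$.

Let $\theta$ be a smooth $[0,1]$-valued function equal to $1$ near $0$. Make its support so small that its translates to distinct values of $x_i$ have disjoint supports. Define
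$$f^\varsigma(x,y)=h(x)+\varsigma x\,(1-2e)_+-2e-(2e-1)_++4\sum_i\theta(x-x_i)\,r_i(y).$$
Near $(x_i,y_i)$ this equals $h+1-4e+4\langle v_i-v,y\rangle$, which is (C.1).

The first two derivatives in $x$ of the last term are $O(\lambda)$ on $\mathcal U\times\mathcal V$. For small $\lambda$, the function $f^\varsigma$ is therefore convex and $2$-Lipschitz in $x$. By disjointness of the supports, it is $(4+8)$-Lipschitz in $y$.

Fix $x\in\mathcal X$. Let $c=c_i$ if $\theta(x-x_i)>0$ for some $i$, and let $c=v$ otherwise. Then $f^\varsigma(x,c)=h(x)+\varsigma x$, and
$$f^\varsigma(x,c)-f^\varsigma(x,y)=E(e(y))-4\sum_i\theta(x-x_i)\,r_i(y).$$
Here $E(0)=0$, and $E$ has slope $2+2\varsigma x\in[1,3]$ on $[0,\frac12]$ and slope $4$ afterward. The right-hand side is convex along each ray from $c$, and it is at least $(1-4\lambda)e\ge0$. So $c$ is a center and both instances are valid.

If the algorithm asked an $(M+1)$-th distinct query at one value of $x$, the theorem is proved. Otherwise it returns the same $\hat x$ on both instances. Choose $\varsigma$ with $\varsigma\hat x\ge0$. Then $\Phi^\varsigma(\hat x)\ge0$, while $\min_{\mathcal X}\Phi^\varsigma\le\frac18-\frac12=-\frac38$. This contradicts the guarantee of the algorithm. ∎

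**Proof of Corollary 4.6.** Take $\epsilon=LD/144$. Choose $\gamma$ so small that $2\gamma\eta_x^t<1$ for all $t<T$, in the normalized units. Against the replies (C.1), the iterates $x_t$ increase strictly within $[0,\frac12)$, so no value of $x$ is repeated. On $f^{+1}$ every iterate has error at least $3/8$. ∎

## D Star-Convex-Star-Concave Setting

Let $S_j\subseteq\mathbb R^K$ be the span of the first $j$ coordinate vectors, with $S_0=\{0\}$. For a strongly-convex-strongly-concave $f_0$ on $\mathbb R^K\times\mathbb R^K$, write $X(y)$ and $Y(x)$ for the unconstrained best responses. Let $\Phi_0(x)=f_0(x,Y(x))$ and $\Psi_0(y)=f_0(X(y),y)$. Denote the saddle point by $(x^\star,y^\star)$ and its value by $v^\star$.

### D.1 A game with slowly advancing best responses

**Lemma D.1.** *Let $r=\sqrt{1+\ln K}$. There is a strongly-convex-strongly-concave $f_0$, jointly $4r$-Lipschitz on $\mathbb B(3r)^2$, with these properties.*

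1. *The maps $X$ and $Y$ take values in $\mathbb B(r)$.*
2. *$X(S_j)\subseteq S_j$ and $Y(S_j)\subseteq S_{j+1}$ for $0\le j<K$.*
3. *$v^\star\le1.1$ and $\Phi_0(x)\ge1.9-|x_K|$ for all $x$. Moreover, $x_K^\star\ne0$ and $y_K^\star\ne0$.*

*Proof.* For $t\in\mathbb R^K$, set $t_{K+1}=0$ and define
$$d(t)=\max_{i\le K+1}(1-t_i),\qquad\phi_j(t)=\max\Big\{0,\ d(t)-2,\ \max_{i\le j}(1-t_i)\Big\}\quad(0\le j\le K+1).$$
The $\phi_j$ are convex and $1$-Lipschitz in $\|\cdot\|_\infty$, and $\phi_{K+1}=d\ge1$. The increments $p_j=\phi_j-\phi_{j-1}$ are nonnegative, and their sum $\bar p$ is at most $2$. If $t\in S_k$, then $p_j(t)=0$ for $j>k+1$.

Define
$$g(t,b)=2d(t)-2\phi_0(b)-\sum_{1\le i\le j\le K+1}p_i(b)\,p_j(t).$$
Summing first over $j$, or first over $i$, gives
$$g(t,b)=\sum_ip_i(b)\,\phi_{i-1}(t)+(2-\bar p(b))\,d(t)-2\phi_0(b),\tag{D.1}$$
$$g(t,b)=2d(t)-\sum_jp_j(t)\,\phi_j(b)-(2-\bar p(t))\,\phi_0(b).\tag{D.2}$$
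So $g$ is convex-concave and $2$-Lipschitz in each variable for $\|\cdot\|_\infty$.

Consider $g(t,b)+\gamma\|t\|^2-\gamma\|b\|^2$ with $\gamma>0$. Each player minimizes a nonnegative combination of the $\phi_j$ plus $\gamma\|\cdot\|^2$. Clipping the coordinates to $[0,1]$ and then taking running minima increases none of these terms. By uniqueness, each best response lies in the convex hull of $\mathbf 1_0,\dots,\mathbf 1_K$, where $\mathbf 1_k$ consists of $k$ ones followed by zeros.

Similarly, zeroing the coordinates after the $k$-th increases none of $\phi_0,\dots,\phi_k$, $d$ and the norm. By (D.1), the response to $b\in S_k$ lies in $S_k$. By (D.2), the response to $t\in S_k$ lies in $S_{k+1}$.

Let $\omega_k=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-z)^{-1/2}$. Induction gives $\omega_k^2\le1/(k+1)$. Let $Z$ be the upper triangular matrix with $Z_{ik}=\omega_{k-i}$ for $k\ge i$. Its rows and columns have norm at most $r$, it maps each $S_j$ onto itself, and $(Zx)_K=x_K$. The matrix $Z^2$ is the upper triangular all-ones matrix, so $Z^{-1}\mathbf 1_k$ is the $k$-th column of $Z$. Set
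$$f_0(x,y)=g(Zx,Zy)+\gamma\|Zx\|^2-\gamma\|Zy\|^2.$$
Parts 1 and 2 follow. The Lipschitz bound holds for small $\gamma$, and we also require $\gamma K\le0.1$.

By (D.2), $g(\mathbf 1_K,b)=2-d(b)-\phi_0(b)\le1$, so $v^\star\le1.1$. Also
$$g(t,\mathbf 1_K)=2d(t)-p_{K+1}(t),\qquad p_{K+1}(t)=(1-\phi_K(t))_+\le|t_K|.$$
This gives the bound on $\Phi_0$, and hence $x^\star_K\ne0$. Since $x^\star=X(y^\star)$, part 2 gives $y^\star_K\ne0$. ∎

### D.2 Hiding the gradients

**Lemma D.2.** *Let $f_0$ be as in Lemma D.1. For every sufficiently small $\delta>0$, there is an $8r$-Lipschitz function $F$ on the product of the open balls of radius $2r$ with these properties.*

1. *$|F-f_0|\le2\delta$.*
2. *$F(\cdot,y)$ is star-convex with center $X(y)$, and $F(x,\cdot)$ is star-concave with center $Y(x)$.*
3. *$F$ is a $\nu$-chain for some $\nu\le\delta$, where $x_j$ and $y_j$ both have rank $j$.*

*Proof.* Constants in this proof may depend on $K$ and $f_0$. We choose $\delta$ small first, and then $\tau$ small depending on $\delta$. The notation $o(1)$ denotes a quantity that tends to zero as $\tau\to0$, uniformly on the domain. The maps $X,Y$ are continuous, because best responses are unique and bounded. They are therefore uniformly continuous on $\mathbb B(3r)$.

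**Step 1: a change of variables.** Take $\chi$ as in Appendix A.3 with $|\chi'|=O(1/\tau)$, and let $\nu=\tau^2$. For $z=(x,y)$, let $\Pi_j(z)=\prod_{i\ge j}\chi(x_i)\chi(y_i)$ for $j\in[K]$, and let $\Pi_0=0$. Define $\Theta(z)=(\tilde x,\tilde y)$ by
$$\tilde x_j=x_j-\Pi_{j-1}(z)\,[x_j]_{-\nu}^{\nu},\qquad\tilde y_j=y_j-\Pi_{j-1}(z)\,[y_j]_{-\nu}^{\nu}.$$
Let $\Theta_0(x)$ be the first component of $\Theta(x,0)$.

The map $\Theta$ is $(1+o(1))$-Lipschitz and within $o(1)$ of the identity. It equals the identity wherever $|x_K|>2\tau$ or $|y_K|>2\tau$. Since $\nu\|\nabla\Pi_j\|=O(\tau)$, its one-sided directional derivative satisfies
$$\|\Theta'(z;v)-v\|\le o(1)\|v\|+\sum_{j:\ \Pi_{j-1}(z)>0}\|v_j\|,\tag{D.3}$$
where $v_j$ is the pair of rank-$j$ coordinates of $v$.

If $\Pi_{j-1}(z)>0$, then $x$ and $y$ are within $o(1)$ of $S_{j-2}$. By Lemma D.1 and uniform continuity, the $j$-th coordinates of $x$, $y$, $X(y)$ and $Y(x)$ are then all $o(1)$. So for $v=(X(y)-x,0)$,
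$$\Theta'(z;v)=(X(\tilde y)-\tilde x,\,0)+o(1).$$
Let $f_1=f_0\circ\Theta$. Since $f_0$ is Lipschitz and convex in $x$, at every point where $f_1(\cdot,y)$ is differentiable we obtain
$$\langle\nabla_xf_1(x,y),X(y)-x\rangle\le\Psi_0(y)-f_1(x,y)+o(1).\tag{D.4}$$
The corresponding inequality holds for the other player.

**Step 2: clamping.** Fix a smooth $\zeta:\mathbb R\to[0,1]$, independently of $\delta$ and $\tau$. Let it equal $1$ near $0$ and have compact support in $\{|s|<\min(|x^\star_K|,|y^\star_K|)\}$. Define
$$\overline f(x)=\Phi_0(\Theta_0(x))-\delta\zeta(x_K),\qquad\underline f(y)=\Psi_0(\Theta_0(y))+\delta\zeta(y_K).$$
For small $\tau$, if $\zeta(x_K)<1$, then $\Theta_0(x)=x$ and $f_1(x,\cdot)=f_0(x,\cdot)$. If $\zeta(x_K)=1$, then $\overline f(x)=\Phi_0(x)-\delta+o(1)$. In both cases,
$$\Phi_0(x)-2\delta\zeta(x_K)\le\overline f(x)\le\min\{\Phi_0(x),\ f_1(x,Y(x))\}.\tag{D.5}$$
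The symmetric bounds hold for $\underline f$.

By strong convexity and strong concavity, there is $\beta>0$, independent of $\delta$ and $\tau$, such that
$$\zeta(x_K)>0\ \Rightarrow\ \Phi_0(x)\ge v^\star+\beta,\qquad\zeta(y_K)>0\ \Rightarrow\ \Psi_0(y)\le v^\star-\beta.\tag{D.6}$$
For $2\delta\le\beta$ we therefore have $\underline f(y)\le v^\star\le\overline f(x)$. Set
$$F(x,y)=[f_1(x,y)]_{\underline f(y)}^{\overline f(x)}.$$

This function is $8r$-Lipschitz for small $\delta$ and $\tau$. Part 1 follows from (D.5), its symmetric version, and $\Psi_0\le f_0\le\Phi_0$. The same bounds show that $F(x,\cdot)$ attains its maximum $\overline f(x)$ at $Y(x)$, and that $F(\cdot,y)$ attains its minimum $\underline f(y)$ at $X(y)$.

For part 3, suppose that all coordinates of rank at least $j$ are smaller than $\nu$ in absolute value. Then $\tilde x_i=\tilde y_i=0$ for $i>j$, each $\Pi_i$ depends only on coordinates of rank less than $j$, and $\zeta(x_K)=\zeta(y_K)=1$. The same holds with $\Theta_0$ in place of $\Theta$. So $F$ depends only on coordinates of rank at most $j$.

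**Step 3: the exact star inequality.** Fix $y$ and put $v=X(y)-x$. By Lemma 3.2, it suffices to show that for almost every $x$,
$$\langle\nabla_xF,v\rangle\le\underline f(y)-F(x,y).\tag{D.7}$$

*Where $f_1<\underline f$,* both sides vanish.

*Where $\underline f\le f_1\le\overline f$,* we have $F=f_1$, so their gradients agree almost everywhere on this set. If $\zeta(y_K)=1$, then $\underline f(y)\ge\Psi_0(y)+\delta/2$, and (D.4) gives (D.7). If $\zeta(y_K)<1$, then $f_1(\cdot,y)=f_0(\cdot,y)$. In that case (D.4) holds with no error term, and $\underline f\ge\Psi_0$ gives (D.7).

*Where $f_1>\overline f$,* we have $F=\overline f$ locally. Here $\zeta(x_K)>0$, since otherwise $f_1=f_0\le\Phi_0=\overline f$. Also $f_0(x,y)\ge\Phi_0(x)-3\delta$, so strong concavity gives $\|y-Y(x)\|=O(\sqrt\delta)$.

Write $\varepsilon$ for quantities that tend to zero uniformly as $\delta\to0$, with $\tau$ small depending on $\delta$. Let $x'=\Theta_0(x)$, $y'=Y(x')$ and $v'=X(y')-x'$. Then $\|y-y'\|\le\varepsilon$ and $\|v-v'\|\le\varepsilon$.

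If $\Pi_{j-1}(x,0)>0$, then $x$ is within $o(1)$ of $S_{j-2}$. Since $X(Y(S_{j-2}))\subseteq S_{j-1}$, it follows that $|v_j|\le\varepsilon$. So (D.3) gives $\|\Theta_0'(x;v)-v'\|\le\varepsilon$.

By Danskin's theorem [2, Proposition B.25], the directional derivatives of $\Phi_0$ at $x'$ equal those of $f_0(\cdot,y')$, because $y'$ is the unique maximizer. If $\mu$ is the strong convexity constant of $f_0$, we get
$$\begin{aligned}\langle\nabla\overline f(x),v\rangle&\le\Psi_0(y')-\Phi_0(x')-\tfrac\mu2\|v'\|^2+\varepsilon\\&\le\underline f(y)-\overline f(x)-\tfrac\mu2\|v'\|^2+\varepsilon.\end{aligned}$$
By (D.6), $4r\|v'\|\ge\Phi_0(x')-\Psi_0(y')\ge\beta/2$. The term $\frac\mu2\|v'\|^2$ is thus bounded below independently of $\delta$ and $\tau$. It dominates $\varepsilon$ for small $\delta$, which proves (D.7).

The proof for the other player is identical, using $Y(X(S_{j-2}))\subseteq S_{j-1}$. ∎

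### D.3 Proof of Theorem 5.2

Let $K=\lfloor\exp(LD/(32\epsilon)-1)\rfloor$. We may assume that $K\ge1$, so that $r^2=1+\ln K\le LD/(32\epsilon)$. Take $F$ from Lemma D.2 with $\delta\le0.01$, and set
$$f(x,y)=F(U^\top x,V^\top y),\qquad\mathcal X=\mathcal Y=\mathbb B(r).$$
This function is star-convex in $x$ and star-concave in $y$, with centers $UX(V^\top y)$ and $VY(U^\top x)$. We also have $|\Phi(x)-\Phi_0(U^\top x)|\le2\delta$.

By Lemma 3.5, for suitable $U,V$, an algorithm with fewer than $K$ queries has $|(U^\top\hat x)_K|<\delta$ with probability at least $0.9$. On that event, Lemma D.1 gives
$$\Phi(\hat x)-\min_{\mathcal X}\Phi\ge(1.9-3\delta)-(1.1+2\delta)\ge\tfrac34.$$

Replace $f$ by $2\epsilon f(x/\ell,y/\ell)$ with $\ell=D/(2r)$, and scale the domains by $\ell$. The diameters become $D$, the Lipschitz constant becomes $32\epsilon r^2/D\le L$, and the error becomes at least $3\epsilon/2$. ∎
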